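\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\Keep}{\mathsf{Keep}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\begin{frontmatter}
\title{Randomizing Coalitions with Two Goals in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a one-step coalition logic for stochastic games in which the members of a coalition randomize independently and one strategy must meet two probability thresholds, such as one for survival and one for success. The main result is that, with three or more agents, this logic has no sound and complete recursive axiomatization, over finite games or over all games. This holds for formulae of modal depth one whose thresholds all equal $1/2$. Undecidability persists when the thresholds may be missed by a small absolute constant. With four or more agents, the logic is undecidable even if the first goal is always to avoid failure states. Over finite games, the logic is decidable for at most two agents, and for any number of agents if coalitions share their randomness.
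\end{abstract}
\end{frontmatter}

\section{Introduction}

A delivery drone $a$ can fly through the left corridor of a warehouse, fly through the right one, or stay on the ground. At the same moment, a crane $b$ swings into one of the two corridors. If the drone picks the free corridor, it delivers its parcel. If it meets the crane, it crashes with probability $0.2$ and otherwise turns back.

No single action guarantees a positive probability of delivery, but randomization does. If the drone picks each corridor with probability $1/4$, then, whatever the crane does, it survives with probability $0.95$ and delivers with probability $0.25$. We write this as
$$
[a]_{0.95,\,0.25}(\mbox{``No crash''},\mbox{``Parcel delivered''}).
$$
Both numbers refer to the same strategy. The drone can survive with probability $1$, and it can deliver with probability $0.5$, but
$$
\neg[a]_{1,\,0.5}(\mbox{``No crash''},\mbox{``Parcel delivered''}).
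$$
Whether such a statement holds in a given finite game can be decided in the first-order theory of the reals. Our question is which combinations of such statements hold in \emph{all} games.

Without probabilities, the answer is short. The powers of coalitions in a game form are characterized by a few conditions on effectivity functions~\cite{mp82,p02,gjt13}. These conditions give Pauly's complete and decidable coalition logic~\cite{p02}, and the axiomatization extends to Alternating-time Temporal Logic (ATL)~\cite{gd06}. Peleg and Peters~\cite{pp09} considered effectivity for lotteries, described through their supports.

Naumov and Ros~\cite{nr19} took this approach to stochastic games with failure states. Their modality says that a coalition has a pure strategy under which the system survives with probability at least $p$ and, if it survives, certainly satisfies $\phi$. They give a Pauly-style axiom system for it. They also show that no system for their full language is \emph{strongly} complete, and they point out the lack of completeness results for probabilistic versions of ATL. Their modality already asks one strategy to serve two goals. We ask whether an axiomatization remains possible when the second goal also has a threshold and the agents use mixed strategies. Both features are standard in the verification of stochastic games~\cite{cl07,cfksw13}.

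The closest positive result is for the probabilistic alternating-time $\mu$-calculus~\cite{szctx19,zscw24}. It has one threshold per modality, and its authors give an exponential-time satisfiability procedure. Brice et al.~\cite{bhmst26} observe that the proofs in this line of work in effect let a coalition share its randomness. They introduce a version of ATL with independent randomization and study its model checking.

The closest negative result is that of Chodil and Ku\v{c}era~\cite{ck24}: probabilistic CTL is undecidable and has no complete deductive system. Their formulae use the operator ``always'', and the fragment with a bounded horizon is decidable~\cite{ck16}. Group STIT logic~\cite{hs08} and ATL with strategy contexts~\cite{tw12} are undecidable without a long horizon. However, those logics can hold one agent's choice fixed while a nested modality varies another's. Our formulae have no temporal operators, no nested modalities, and no means of naming a strategy.

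\section{Outline of the Contribution}

We prove the following about the modality $[C]_{p,q}(\phi,\psi)$.
\begin{enumerate}
\item With at least three agents, the valid formulae are not recursively enumerable, over any class of games that contains the finite ones (Theorem~\ref{t:incomplete}). So no effective system is even \emph{weakly} complete. Modal depth one and the single threshold $1/2$ suffice.
\item Undecidability does not depend on exact probabilities. For an absolute constant $\epsilon>0$, no algorithm separates the specifications that a finite three-agent game meets exactly from those that no game meets within $\epsilon$ (Theorem~\ref{t:gap}).
\item With at least four agents, undecidability holds already for the modality of~\cite{nr19}, read with mixed strategies and with a threshold on the goal (Theorem~\ref{t:survival}).
\item Over finite games, the logic is decidable for at most two agents, and for any number of agents under shared randomization (Theorem~\ref{t:decidable}).
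\end{enumerate}
By the first two results, the representation theorems for effectivity functions have no decidable counterpart for two-goal powers under independent mixing, even an approximate one.

The proofs reduce tiling problems to satisfiability. The main idea is that mixing lets a statement about \emph{one} strategy profile compare \emph{two} profiles. We require that, in every profile, a bit chosen by one agent is uncorrelated with what the other two do. Applied to the average of two strategies, this forces the relation between two agents to be independent of the third. A grid can be built from such binary relations. Two more devices keep the mixed strategies close to pure ones, so that errors do not accumulate across the grid.

Section~\ref{s:syntax} defines the logic. Section~\ref{s:constraints} introduces the constraints used in the reduction. Section~\ref{s:sound} shows that a periodic tiling gives a game satisfying them, and Section~\ref{s:complete} recovers a tiling from any such game. Sections~\ref{s:incomplete}--\ref{s:decidable} prove the four results above.

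\section{Syntax and Semantics}\label{s:syntax}

Fix a finite nonempty set $A$ of agents and a countably infinite set of propositional variables. Coalitions are the subsets of $A$. We use the games of~\cite{nr19}.

\begin{definition}
A stochastic game $(S,F,D,P,\pi)$ consists of a set $S$ of states, a set $F\subseteq S$ of failure states, a nonempty set $D$ of actions, a probability distribution $P(s,\mathbf a,\cdot)$ on $S$ for each $s\in S$ and $\mathbf a\in D^A$, and a set $\pi(v)\subseteq S$ for each variable $v$. The game is \emph{finite} if $S$ and $D$ are finite.
\end{definition}

A \emph{strategy} is a finitely supported probability distribution on $D$. A \emph{profile of $C$} assigns a strategy to each member of $C$, and a \emph{profile} is a profile of $A$. Under a profile $x$, the agents draw their actions independently. The game then moves from $s$ to $t$ with probability
$$
\Pr\nolimits_{s,x}(t)=\sum_{\mathbf a\in D^A}P(s,\mathbf a,t)\prod_{i\in A}x_i(\mathbf a_i).
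$$
This number is affine in each $x_i$ separately.

\begin{definition}
The language $\Phi$ is given by
$$
\phi:=v\mid\fail\mid\neg\phi\mid\phi\to\phi\mid[C]_{p,q}(\phi,\phi),
$$
where $C\subseteq A$ and $p,q\in[0,1]$ are rational.
\end{definition}

\begin{definition}\label{d:sat}
Let $s\Vdash v$ if $s\in\pi(v)$, and let $s\Vdash\fail$ if $s\in F$. The Boolean connectives are classical. Finally, $s\Vdash[C]_{p,q}(\phi,\psi)$ if there is a profile of $C$ such that every profile $x$ extending it satisfies
$$
\Pr\nolimits_{s,x}\{t\mid t\Vdash\phi\}\ge p\quad\mbox{and}\quad\Pr\nolimits_{s,x}\{t\mid t\Vdash\psi\}\ge q .
$$
\end{definition}

A formula is \emph{satisfiable} in a class of games if it is true at some state of some game in the class. It is \emph{valid} if its negation is not satisfiable.

The \emph{survival fragment} is built from the variables by the Boolean connectives and the modality
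$$
[C]_p^q\phi\;:=\;[C]_{p,q}(\neg\fail,\ \fail\vee\phi).
$$
It says that $C$ can survive with probability at least $p$, while the risk of surviving without $\phi$ is at most $1-q$. For $q=1$ this is the modality of~\cite{nr19}, read with mixed strategies.

\begin{definition}
A formula is \emph{basic} if it is a conjunction of formulae $[C]_{1/2,1/2}(\phi,\psi)$ and their negations, with $\phi$ and $\psi$ propositional. Its \emph{$\epsilon$-relaxation}, for a rational $\epsilon\in[0,1/2]$, replaces $1/2$ by $1/2-\epsilon$ in the positive conjuncts and by $1/2+\epsilon$ in the negated ones.
\end{definition}
A basic formula implies each of its relaxations.

\section{Constraint Systems}\label{s:constraints}

\subsection{From constraints to formulae}

Let $\Lambda$ be a finite nonempty set of \emph{labels}. A \emph{$\Lambda$-game} has a nonempty set $D$ of actions and assigns a distribution on $\Lambda$ to each element of $D^A$. It is finite if $D$ is finite. We write $\Pr_x$ and $\E_x$ for probability and expectation under a profile $x$, and drop $x$ when it is clear.

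\begin{definition}
A \emph{constraint} is a triple $(C,f,g)$, where $C$ is a coalition and $f,g:\Lambda\to\mathbb Q$. A $\Lambda$-game satisfies it \emph{with error $\theta\ge0$} if every profile of $C$ extends to a profile $x$ such that
$$
\E_xf<\theta\quad\mbox{or}\quad\E_xg>-\theta .
$$
It satisfies the constraint \emph{exactly} if it does so with error $0$.
\end{definition}

We display a constraint as $C:\ \E f\ge0\Rightarrow\E g>0$, moving terms across the inequalities freely. The first inequality is the \emph{guard}. It is omitted when $f=1$. Thus, if the guard holds with margin $\theta$ whatever the agents outside $C$ do, then these agents have a response under which the conclusion holds up to $\theta$.

We will write constraints for three or four agents. If $A$ has further agents, we add them to the coalition of every constraint. A game for the smaller set of agents satisfies the enlarged constraints if it ignores the further agents. Conversely, a game for $A$ that satisfies them gives one for the smaller set, with the same error, by fixing the actions of the further agents. So these agents need no more attention.

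To express expectations by formulae, we add a die to the label. A function has \emph{scale} $K$, for a positive integer $K$, if its values are multiples of $1/K$ in $[-K,K]$. Let $N=K^2$ and $\Omega=\Lambda\times\{1,\dots,2N\}$. A subset of $\Omega$ is \emph{balanced} if it contains exactly $N$ pairs $(\lambda,\ell)$ for each label $\lambda$. For $h$ of scale $K$, let
$$
\chi_h=\{(\lambda,\ell)\in\Omega\mid\ell\le N+Kh(\lambda)\}.
$$

\begin{lemma}\label{l:die}
If a distribution $\nu$ on $\Omega$ gives each balanced set probability at least $1/2-\epsilon$, then every $h$ of scale $K$ satisfies
$$
\Bigl|\nu(\chi_h)-\frac12-\frac{\E_\nu h}{2K}\Bigr|\le2\epsilon .
$$
\end{lemma}
\begin{proof}
For each $\lambda$, take the $N$ pairs $(\lambda,\ell)$ of least probability, and let $m_\lambda$ be the largest of their probabilities. These pairs form a balanced set $\beta$, and
$$
\sum_{\lambda,\ell}|\nu(\lambda,\ell)-m_\lambda|=1-2\nu(\beta)\le2\epsilon .
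$$
The fraction of the pairs $(\lambda,\ell)$ that lie in $\chi_h$ is $r_\lambda=1/2+h(\lambda)/(2K)$. Hence the difference in the statement equals $\sum_{\lambda,\ell}(\one_{\chi_h}(\lambda,\ell)-r_\lambda)(\nu(\lambda,\ell)-m_\lambda)$. The first factor of each term lies in $[-1,1]$.
\end{proof}

\begin{lemma}\label{l:translate}
From a finite set $\Gamma$ of constraints whose functions have scale $K$, one can compute a basic formula $\Theta$ with these properties.
\begin{enumerate}
\item If a finite $\Lambda$-game satisfies $\Gamma$ exactly, then $\Theta$ is satisfiable in a finite game.
\item If the $\epsilon$-relaxation of $\Theta$ is satisfiable in any game, then some $\Lambda$-game satisfies $\Gamma$ with error $6K\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose propositional formulae without $\fail$, one for each element of $\Omega$, that are satisfiable, mutually exclusive, and jointly exhaustive. Identify a subset of $\Omega$ with the disjunction of its formulae. Let
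$$
\Theta=\bigwedge_{\beta\ \mathrm{balanced}}[\varnothing]_{1/2,1/2}(\beta,\beta)\ \wedge\bigwedge_{(C,f,g)\in\Gamma}\neg[C]_{1/2,1/2}(\chi_f,\chi_{-g}).
$$

For item 1, take $\Omega$ as the set of states, with each state satisfying its own formula. From every state, draw $\lambda$ as in the $\Lambda$-game and draw $\ell$ uniformly and independently. Balanced sets have probability $1/2$, and $\chi_h$ has probability $1/2+\E h/(2K)$. So $\Theta$ is true.

For item 2, let the relaxation be true at a state $s$. The transitions from $s$ induce distributions on $\Omega$, and their marginals form a $\Lambda$-game. Lemma~\ref{l:die} applies under every profile. So if $\chi_f$ has probability below $1/2+\epsilon$, then $\E f<6K\epsilon$. If $\chi_{-g}$ does, then $\E g>-6K\epsilon$.
\end{proof}

\subsection{Constraints for a tiling system}

A \emph{tiling system} $\T=(T,H,V)$ has a finite nonempty set $T$ of tiles and relations $H,V\subseteq T^2$. A \emph{tiling} is a map $\tau:\mathbb N^2\to T$ such that, for all $m$ and $n$,
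$$
(\tau(m,n),\tau(m+1,n))\in H,\qquad(\tau(m,n),\tau(m,n+1))\in V.
$$
It is \emph{periodic} if it has a period in each coordinate. We use the following theorem of Gurevich and Koryakov~\cite{gk72}; see also~\cite[Theorem 3.1.7]{bgg97}.

\begin{theorem}[\cite{gk72}]\label{t:gk}
No decidable set contains all tiling systems that have a periodic tiling and none of those that have no tiling.
\end{theorem}

Fix $\T$. From now on, $i,j,k$ range over the orderings of agents $1,2,3$. In the intended game, each agent $i$ picks a flag and a number $n_i$. A label records a bounded amount of information about these choices.

\begin{definition}\label{d:label}
A label has three bits for each agent $i$: a \emph{flag} $c_i$, an \emph{origin bit} $o_i$, and a \emph{mark} $M_i$. For each ordered pair $i\ne j$, it has an \emph{offset} $\Delta_{ij}\in\{-1,0,1,*\}$ and a tile $t_{ij}\in T$. These satisfy:
\begin{itemize}
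\item[(L1)] $\Delta_{ji}=-\Delta_{ij}$, where $-*=*$;
\item[(L2)] if $\Delta_{ij}=0$, then $\Delta_{ik}=\Delta_{jk}$, $t_{ik}=t_{jk}$, $t_{ki}=t_{kj}$, and $o_i=o_j$;
\item[(L3)] if $\Delta_{ij}=1$, then $(t_{ik},t_{jk})\in H$ and $(t_{ki},t_{kj})\in V$;
\item[(L4)] if $o_i=o_j=1$, then $\Delta_{ij}=0$.
\end{itemize}
Let $\Lambda$ be the set of all labels. An \emph{$ij$-event} is a set of labels determined by the bits of $i$ and $j$ together with $\Delta_{ij}$, $t_{ij}$, and $t_{ji}$.
\end{definition}

Let $\delta=10^{-5}$, $\eta=10^{-13}$, and $W=10^7$. The set $\Gamma_\T$ consists of the following constraints, for all $c,s,s'\in\{0,1\}$.
\begin{itemize}
\item[(C1)] \emph{Flags.} $\{i,j\}:\ \Pr(c_k=c)>0.99$.
\item[(C2)] \emph{Independence.} For each multiple $r\in[0,1]$ of $\eta$ and each $g=1+\one_B$, where $B$ is an $ij$-event,
$$
\{1,2,3\}:\ \Pr(c_k=c)\ge r\ \Rightarrow\ \E[g\one_{c_k=c}]>(r-\eta)\,\E g .
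$$
\item[(C3)] \emph{Start.} $\varnothing:\ \Pr(\Delta_{12}\ne0)<\delta^2$.
\item[(C4)] \emph{Extension.}
\begin{multline*}
\{i,j\}:\ \Pr(\Delta_{ij}\ne s)\le\delta\ \Rightarrow\\
\Pr(\Delta_{ik}\ne s')+\Pr(\Delta_{jk}\ne s'-s)+\Pr(c_k\ne c)<\Pr(\Delta_{ij}\ne s)+3\delta^2 .
\end{multline*}
\item[(C5)] \emph{Rounding.} Let $R$ be the event that either $c_3=1$ and $\Delta_{13}\ne0$, or $c_3=0$ and $\Delta_{23}\ne0$. For each $U\subseteq T$,
\begin{multline*}
\{1,2,3\}:\ \Pr(c_3=1)+\Pr(t_{12}\in U)\ge9/8\ \Rightarrow\\
\Pr(c_3=0,\ t_{12}\notin U)<64\Pr(R)+\delta^2 .
\end{multline*}
\end{itemize}
The set $\Gamma^+_\T$ adds four more groups, which will force the tiling to be periodic. Let $g_{ij}=\one_{\Delta_{ij}\ne1}+o_j+M_j/W$.
\begin{itemize}
\item[(C6)] The constraints (C2) for $g=M_j$ and for $g=g_{ij}$.
\item[(C7)] $\{1,2,3\}:\ \Pr(o_j=c)\ge1/2\ \Rightarrow\ \Pr(o_j\ne c)<\Pr(\Delta_{ij}\ne1)+\E M_j/W$.
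\item[(C8)] $\{i,j\}:\ \E M_k/W-\Pr(\Delta_{jk}\ne1)>\E M_j-2\Pr(\Delta_{ij}\ne1)-2\Pr(o_j=1)$.
\item[(C9)] $\varnothing:\ \Pr(\Delta_{12}\ne1)+\Pr(o_1=0)<\E M_2/W$.
\end{itemize}
All functions in these constraints have scale $K=10^{20}$, whatever $\T$ is.

\section{Soundness}\label{s:sound}

Suppose that $\T$ has a periodic tiling $\tau$. Choose a common period $L\ge3$ and regard $\tau$ as a function on $\mathbb Z_L^2$.

\begin{definition}
In the \emph{canonical game}, each agent $i$ picks a pair $(c_i,n_i)$ in $\{0,1\}\times\mathbb Z_L$. The offset $\Delta_{ij}$ is $n_j-n_i$ if this difference is $-1$, $0$, or $1$, and is $*$ otherwise. Also, $t_{ij}=\tau(n_i,n_j)$, and $o_i=1$ exactly when $n_i=0$. The marks are drawn independently, and $M_i=1$ with probability $u(n_i)$, where $u(n)=(2W)^{n-L}$ for $n=1,\dots,L$.
\end{definition}

Conditions (L1)--(L4) hold, so this is a finite $\Lambda$-game. Given the strategy of $i$, let $\alpha_i=1-\max_n\Pr(n_i=n)$. Because the agents randomize independently, $n_i$ differs from any function of the other agents' actions with probability at least $\alpha_i$, even conditionally on those actions.

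\begin{lemma}
The canonical game satisfies (C1), (C2), (C3), (C6), and (C9) exactly.
\end{lemma}
\begin{proof}
For (C1), agent $k$ picks flag $c$. For (C3), take $n_1=n_2$. For (C9), take $n_1=0$ and $n_2=1$. In (C2) and (C6), the flag $c_k$ is independent of $g$, and $\E g>0$. So the guard gives $\E[g\one_{c_k=c}]\ge r\,\E g>(r-\eta)\,\E g$.
\end{proof}

\begin{lemma}
The canonical game satisfies (C4) exactly.
\end{lemma}
\begin{proof}
The number $d=\Pr(\Delta_{ij}\ne s)$ does not depend on $k$, so we may assume $d\le\delta$. Then $\alpha_i,\alpha_j\le d$. The variables $n_i$ and $n_j-s$ have the same most likely value $n$, since otherwise $d\ge(1-d)^2$. They differ when exactly one of them equals $n$, so
$$
d\ge\alpha_i(1-\alpha_j)+\alpha_j(1-\alpha_i)\ge\alpha_i+\alpha_j-2\delta^2 .
$$
If $k$ plays $(c,n+s')$, the left side of the conclusion equals $\alpha_i+\alpha_j$.
\end{proof}

\begin{lemma}
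The canonical game satisfies (C5) exactly.
\end{lemma}
\begin{proof}
Let $a=\Pr(c_3=1)$ and $b=\Pr(t_{12}\in U)$. The guard implies $a,b\ge1/8$. The pair $(n_1,n_2)$ takes one value with probability at least $1-\alpha_1-\alpha_2$, so $b(1-b)\le\min\{b,1-b\}\le\alpha_1+\alpha_2$. Therefore
$$
\Pr(R)\ge a\alpha_1+(1-a)\alpha_2\ge a(1-a)\,b(1-b)\ge\frac{(1-a)(1-b)}{64}.
$$
By independence, $(1-a)(1-b)=\Pr(c_3=0,\ t_{12}\notin U)$.
\end{proof}

\begin{lemma}
The canonical game satisfies (C7) and (C8) exactly.
\end{lemma}
\begin{proof}
Under the guard of (C7), we have $\Pr(o_j\ne c)\le\alpha_j\le\Pr(\Delta_{ij}\ne1)$. The conclusion follows because $\E M_j>0$.

For (C8), let $b=\Pr(\Delta_{ij}\ne1)+\Pr(o_j=1)$. Then
$$
1-b\le\sum_{n\ne0}\Pr(n_i=n-1)\Pr(n_j=n)\le\max_{n\ne0}\Pr(n_j=n).
$$
So $\Pr(n_j\ne n)\le b$ for some $n\in\{1,\dots,L-1\}$. Let $k$ pick the number $n+1$. Then $\E M_k/W=2u(n)$, $\Pr(\Delta_{jk}\ne1)\le b$, and $\E M_j\le u(n)+b$. The left side of (C8) is at least $2u(n)-b$, and the right side is at most $u(n)-b$.
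\end{proof}

These four lemmas prove the next theorem.

\begin{theorem}\label{t:sound}
If $\T$ has a periodic tiling, then a finite $\Lambda$-game satisfies $\Gamma^+_\T$ exactly.
\end{theorem}

\section{Completeness}\label{s:complete}

We now show that the constraints suffice to recover a tiling. Throughout this section, fix a $\Lambda$-game, possibly infinite, that satisfies $\Gamma_\T$ with error $\eta$. Its actions need not encode numbers, and a priori every part of a label may depend on all three agents. Each strategy below is understood to belong to a particular agent.

\subsection{Independence}

\begin{lemma}\label{l:ratio}
Let $g=1+\one_B$ for an $ij$-event $B$. If the game satisfies $\Gamma^+_\T$ exactly, $g$ may also be $M_j$ or $g_{ij}$. If profiles $x$ and $x'$ differ only in the strategy of $k$, then $\E_xg\le(1+250\eta)\,\E_{x'}g$.
\end{lemma}
\begin{proof}
Fix the strategies of $i$ and $j$. The quantities $\gamma_c=\Pr(c_k=c)$, $G=\E g$, and $G_c=\E[g\one_{c_k=c}]$ are nonnegative affine functions of the strategy $w$ of $k$. Let $\theta=\eta$ in the first case of the lemma and $\theta=0$ in the second. In both cases $\theta\le\eta G$.

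We claim that $G_c\ge(\gamma_c-4\eta)G$. This is trivial if $\gamma_c<\theta$. Otherwise, let $r$ be the largest multiple of $\eta$ with $r\le\gamma_c-\theta$. Then $r>\gamma_c-2\eta$, and (C2) or (C6) gives $G_c>(r-\eta)G-\theta\ge(\gamma_c-4\eta)G$.

Since $G_0+G_1=G$ and $\gamma_0+\gamma_1=1$, the claim for both values of $c$ shows that the covariance $Z=G_1-\gamma_1G$ satisfies $|Z|\le4\eta G$. For any strategies $w$ and $w'$, affinity gives
\begin{equation}\label{e:mid}
Z\Bigl(\frac{w+w'}2\Bigr)-\frac{Z(w)+Z(w')}2=\frac{(\gamma_1(w)-\gamma_1(w'))\,(G(w)-G(w'))}4 .
\end{equation}
The left side has absolute value at most $4\eta(G(w)+G(w'))$. Call $w$ and $w'$ \emph{apart} if $|\gamma_1(w)-\gamma_1(w')|\ge0.4$. For such strategies,
$$
|G(w)-G(w')|\le40\eta\,(G(w)+G(w')),
$$
and hence $G(w)\le(1+81\eta)G(w')$.

By (C1), one strategy has $\gamma_1\le0.1$ and another has $\gamma_1\ge0.9$. These two are apart, and every strategy is apart from one of them. So any two strategies are joined by at most three such steps. Finally, $(1+81\eta)^3\le1+250\eta$.
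\end{proof}

Since $1+\Pr(B)\le2$ and $500\eta\le\delta^2$, we obtain the following form, which we use throughout.

\begin{lemma}[independence]\label{l:ind}
Changing the strategy of $k$ changes the probability of any $ij$-event by at most $\delta^2$.
\end{lemma}

For strategies $u$ of $i$ and $v$ of $j$, and for $s\in\{-1,0,1\}$, let $d_s(u,v)$ be the supremum of $\Pr(\Delta_{ij}\ne s)$ over all strategies of $k$. By Lemma~\ref{l:ind}, each strategy of $k$ comes within $\delta^2$ of this supremum. By (L1), $d_s(u,v)=d_{-s}(v,u)$.

\subsection{An infinite sequence of points}

\begin{lemma}\label{l:ext}
Let $c,s,s'\in\{0,1\}$. If $u$ and $v$ are strategies of $i$ and $j$ with $d_s(u,v)\le\delta/2$, then $k$ has a strategy $w$ such that
$$
d_{s'}(u,w)+d_{s'-s}(v,w)\le d_s(u,v)+6\delta^2
$$
and $\Pr(c_k\ne c)\le\delta$ in the profile formed by $u$, $v$, and $w$.
\end{lemma}
\begin{proof}
The guard of (C4) holds with margin $\delta/2\ge\eta$ against every strategy of $k$. So for some $w$, the left side of its conclusion is below $d_s(u,v)+3\delta^2+\eta$. Passing to the two suprema costs at most $2\delta^2$.
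\end{proof}

\begin{definition}
Strategies $u$ and $v$ of different agents form a \emph{close pair} if $d_0(u,v)\le\delta/8$. A \emph{point} is a profile $x$ with $d_0(x_i,x_j)\le\delta/2$ for all $i\ne j$. A point $x'$ \emph{follows} a point $x$ if $d_1(x_i,x'_j)\le10\delta$ for all $i\ne j$.
\end{definition}

\begin{lemma}\label{l:points}
\begin{enumerate}
\item Every close pair extends to a point.
\item If $d_1(u,v)\le\delta/10$, then each of $u$ and $v$ belongs to a close pair.
\item If $x$ and $x'$ are points and $d_1(x_i,x'_j)\le7\delta$ for some $i\ne j$, then $x'$ follows $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is Lemma~\ref{l:ext} with $s=s'=0$. For item 2, use that lemma with $s=1$, taking $s'=0$ for $u$ and $s'=1$ for $v$. Note that $\delta/10+6\delta^2\le\delta/8$.

For item 3, apply (L2) in the profile formed by $x_i$, $x'_j$, and $x_k$. This gives
$$
d_1(x_k,x'_j)\le d_1(x_i,x'_j)+\delta/2+\delta^2\le d_1(x_i,x'_j)+\delta .
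$$
In the same way, $d_1(x_i,x'_k)\le d_1(x_i,x'_j)+\delta$. The moves from $(i,j)$ to $(k,j)$ and to $(i,k)$ arrange the six ordered pairs in a cycle. So every pair is reached in at most three moves.
\end{proof}

In Lemma~\ref{l:ext}, one old error bounds the \emph{sum} of two new ones. One of the new errors is therefore about half as large, and this keeps errors from accumulating.

\begin{lemma}\label{l:chain}
There are points $x^0,x^1,\dots$ such that $x^{n+1}$ follows $x^n$ for each $n$.
\end{lemma}
\begin{proof}
By (C3), there is a close pair. Given a close pair $u,v$, apply Lemma~\ref{l:ext} with $s=0$ and $s'=1$. It gives a strategy $w$ with $d_1(u,w)+d_1(v,w)\le\delta/8+6\delta^2$. One of the two summands is at most $\delta/10$. By Lemma~\ref{l:points}(2), $w$ belongs to a new close pair.

Repeat this step forever, and extend each close pair to a point. By Lemma~\ref{l:points}(3), each point follows the previous one.
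\end{proof}

\subsection{Recovering a tiling}

We next show that two points determine a single tile. Agent 3 mixes two strategies, one that tracks agent 1 and one that tracks agent 2. This certifies, within one profile, that both agents behave almost deterministically.

\begin{lemma}\label{l:round}
For any points $x$ and $y$, there is a tile $\tau(x,y)$ such that $\Pr(t_{12}=\tau(x,y))\ge0.97$ in every profile that contains $x_1$ and $y_2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:ext} with $s=s'=0$ twice: to $x_1,x_2$ with $c=1$, and to $y_1,y_2$ with $c=0$. We get strategies $z^1$ and $z^0$ of agent 3 with $d_0(x_1,z^1)\le\delta$ and $d_0(y_2,z^0)\le\delta$. The event $c_3=c$ is both a $13$-event and a $23$-event. So, by Lemma~\ref{l:ind}, $\Pr(c_3\ne c)\le2\delta$ in the profile $(x_1,y_2,z^c)$.

Consider the profile $(x_1,y_2,\frac34z^1+\frac14z^0)$, and let $\mu$ be the distribution of $t_{12}$ in it. In this profile, $\Pr(R)\le3\delta$ and $\Pr(c_3=1)\ge\frac34(1-2\delta)$.

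Suppose that $\mu(U)\ge1/2$. Then the guard of (C5) holds with margin greater than $\eta$. Counting only the contribution of $z^0$ and using Lemma~\ref{l:ind}, we get
$$
\tfrac14\,(1-\mu(U)-3\delta)\le\Pr(c_3=0,\ t_{12}\notin U)<192\delta+\delta^2+\eta .
$$
Hence $\mu(U)>1-775\delta>0.99$. Passing to complements, $\mu(U)<1/2$ implies $\mu(U)<0.01$.

Now take a minimal set $U$ with $\mu(U)\ge1/2$, and any $t\in U$. Then $\mu(U)>0.99$ and $\mu(U\setminus\{t\})<0.01$, so $\mu(\{t\})>0.98$. By Lemma~\ref{l:ind}, we may take $\tau(x,y)=t$.
\end{proof}

\begin{lemma}\label{l:tile}
If $x^0,x^1,\dots$ are points and each follows the previous one, then $(m,n)\mapsto\tau(x^m,x^n)$ is a tiling.
\end{lemma}
\begin{proof}
Let $x'$ follow $x$, and let $y$ be a point. In the profile $(x_1,y_2,x_3)$, Lemma~\ref{l:round} and (L2) give $t_{32}=\tau(x,y)$ with probability at least $0.96$. By Lemma~\ref{l:ind}, this event has probability at least $0.95$ in the profile $(x'_1,y_2,x_3)$. In the latter profile, $t_{12}=\tau(x',y)$ has probability at least $0.97$, and $\Delta_{31}=1$ has probability at least $0.99$. So some label has all three properties. By (L3), $(\tau(x,y),\tau(x',y))\in H$.

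If $y'$ follows $y$, use the profiles $(x_1,y_2,y_3)$ and $(x_1,y'_2,y_3)$ in the same way. We get a label with $t_{13}=\tau(x,y)$, $t_{12}=\tau(x,y')$, and $\Delta_{32}=1$. By (L3), $(\tau(x,y),\tau(x,y'))\in V$.
\end{proof}

Lemmas~\ref{l:chain} and~\ref{l:tile} give the first theorem of this section.

\begin{theorem}\label{t:tiling}
If a $\Lambda$-game satisfies $\Gamma_\T$ with error $\eta$, then $\T$ has a tiling.
\end{theorem}

\subsection{Forcing periodicity}

The additional constraints make the probability of the mark at least double at each step until the sequence returns to the origin. Like the incompleteness argument in~\cite{nr19}, this rests on the Archimedean property of the reals.

\begin{theorem}\label{t:periodic}
If a $\Lambda$-game satisfies $\Gamma^+_\T$ exactly, then $\T$ has a periodic tiling.
\end{theorem}
\begin{proof}
All lemmas of this section apply to such a game. Call a profile $x$ an \emph{$ij$-link of strength $\rho$} if $\rho=\E_xM_j$ and $\Pr_x(\Delta_{ij}\ne1)<\rho/W$. Then $0<\rho\le1$ and $d_1(x_i,x_j)\le1/W+\delta^2\le\delta/10$.

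Suppose that such a link has $\Pr_x(o_j=0)\ge1/2$. By (C7), $\Pr_x(o_j=1)<2\rho/W$, so $\E_xg_{ij}<4\rho/W$. Keep $x_i$ and $x_j$, and let $x'$ be a profile given by (C8). By Lemma~\ref{l:ratio}, $\E_{x'}M_j\ge\rho/2$ and $\E_{x'}g_{ij}\le8\rho/W$. Hence
$$
\E_{x'}M_k/W-\Pr\nolimits_{x'}(\Delta_{jk}\ne1)>\rho/2-16\rho/W\ge\rho/4 .
$$
So $x'$ is a $jk$-link of strength at least $W\rho/4\ge2\rho$, and $x'_j=x_j$.

By (C9), there is a $12$-link with $\Pr(o_1=0)<1/W$. Start from it and repeat the step above as long as it applies. Strengths cannot exceed $1$, so we reach an $ij$-link with $\Pr(o_j=1)>1/2$. By (C7), this link has $\Pr(o_j=0)<2/W$.

We have found strategies $w_0,\dots,w_L$, with $L\ge1$, such that consecutive ones belong to different agents and $d_1(w_n,w_{n+1})\le\delta/10$. Two applications of Lemma~\ref{l:ind} show that, in every profile containing $w_0$, the origin bit of its owner is $0$ with probability at most $\delta$. The same holds for $w_L$.

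By Lemma~\ref{l:points}, each $w_n$ belongs to a point $x^n$, and $x^{n+1}$ follows $x^n$. It remains to show that $x^0$ follows $x^{L-1}$. Let $w_{L-1}$ belong to $i$ and $w_L$ to $k$, and let $j$ be the third agent. By (L2), $\Pr(o_j=0)\le3\delta/2$ in the point $x^0$. So this probability is at most $2\delta$ in every profile containing $x^0_j$.

In the profile formed by $w_{L-1}$, $w_L$, and $x^0_j$, we therefore have $\Delta_{ik}=1$ and $o_k=o_j=1$ with probability at least $1-4\delta$. By (L4), (L2), and (L1), these imply $\Delta_{ij}=1$. Thus $d_1(w_{L-1},x^0_j)\le5\delta$, and $x^0$ follows $x^{L-1}$ by Lemma~\ref{l:points}(3).

Applied to the periodic sequence $x^0,\dots,x^{L-1},x^0,\dots$, Lemma~\ref{l:tile} gives a periodic tiling.
\end{proof}

\section{Incompleteness}\label{s:incomplete}

\begin{theorem}[incompleteness]\label{t:incomplete}
Let $|A|\ge3$, and let $\mathcal C$ be any class of stochastic games that contains all finite games. The basic formulae that are unsatisfiable in $\mathcal C$ do not form a recursively enumerable set. Hence validity over $\mathcal C$ is undecidable, and no logical system with a recursively enumerable set of theorems is sound and complete for $\mathcal C$.
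\end{theorem}
\begin{proof}
Let $\Theta^+_\T$ be the formula that Lemma~\ref{l:translate} computes from $\Gamma^+_\T$. If $\T$ has a periodic tiling, then $\Theta^+_\T$ is satisfiable in a finite game, by Theorem~\ref{t:sound}. If $\Theta^+_\T$ is satisfiable in any game, then Lemma~\ref{l:translate} with $\epsilon=0$ and Theorem~\ref{t:periodic} give a periodic tiling. So $\Theta^+_\T$ is satisfiable in $\mathcal C$ exactly when $\T$ has a periodic tiling.

The systems with a periodic tiling form a recursively enumerable set. By Theorem~\ref{t:gk}, this set is undecidable. So its complement is not recursively enumerable.
\end{proof}

\begin{theorem}\label{t:gap}
Let $|A|\ge3$ and $\epsilon=10^{-34}$. There is no algorithm that accepts every basic formula satisfiable in a finite game and rejects every basic formula whose $\epsilon$-relaxation is satisfiable in no game.
\end{theorem}
\begin{proof}
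Let $\Theta_\T$ be the formula computed from $\Gamma_\T$. If $\T$ has a periodic tiling, then $\Theta_\T$ is satisfiable in a finite game. If $\T$ has no tiling, then the relaxation is unsatisfiable, by Lemma~\ref{l:translate} and Theorem~\ref{t:tiling}, because $6K\epsilon\le\eta$.

An algorithm as in the statement need not halt on other inputs, so we also use $\Gamma^+_\T$. Let $\Theta^+_\T$ be as in the previous proof. Theorem~\ref{t:gk} rules out every algorithm that halts on all inputs, and it is in this usual sense, of a decision procedure, that the word ``algorithm'' is meant here. Indeed, such a procedure, applied to $\Theta_\T$ or equally to $\Theta^+_\T$, would decide a set that separates the two families of Theorem~\ref{t:gk}.
\end{proof}

Satisfiability in a game of a given finite size is a first-order statement about the reals, so it is decidable by Tarski's theorem~\cite{t51}. Theorem~\ref{t:gap} therefore has a consequence for the size of games. With three agents, no computable function of a finitely satisfiable basic formula bounds the size of the smallest game that satisfies even its $\epsilon$-relaxation.

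\section{Games with Failure States}\label{s:survival}

The constraints above use many different guards. In the survival fragment, the only available guard is the probability of survival. We bridge this gap with a fourth agent, who chooses a bit $e$. Survival will depend on $e$ alone, and agent 4 will use $e$ to select either the guard or the conclusion of a constraint.

Let $\sigma=10^{-36}$ and $\Lambda^*=\Lambda\times\{0,1\}$, where $e$ is the second coordinate. The set $\Gamma^*_\T$ consists of the following constraints for four agents.
\begin{itemize}
\item[(S1)] $\{1,2,3\}:\ \Pr(e=c)>0.99$, for $c\in\{0,1\}$.
\item[(S2)] $\{1,2,3,4\}:\ \Pr(e=1)\ge r\ \Rightarrow\ \Pr(e=1,\,B)>r\Pr(B)-\sigma$, for each $B\subseteq\Lambda$ and each multiple $r\in[0,1]$ of $\sigma$.
\item[(S3)] $C:\ \E[-ef+(1-e)g]>0$, for each $(C,f,g)\in\Gamma_\T$.
\end{itemize}
Their functions have scale $K^*=10^{36}$.

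\begin{lemma}\label{l:four}
If $\T$ has a periodic tiling, then a finite $\Lambda^*$-game satisfies $\Gamma^*_\T$ exactly. If some $\Lambda^*$-game satisfies $\Gamma^*_\T$ with error $\sigma$, then $\T$ has a tiling.
\end{lemma}
\begin{proof}
For the first claim, extend the canonical game by letting $e$ be the flag in the action of agent 4. Then (S1) and (S2) hold. For (S3), agents 1, 2, 3 extend the given profile so that $\E f<0$ or $\E g>0$. Agent 4 picks $e=1$ in the first case and $e=0$ in the second.

For the second claim, let $\gamma=\Pr(e=1)$. If $\gamma\ge\sigma$, apply (S2) with the largest admissible $r\le\gamma-\sigma$. This gives $\Pr(e=1,\,B)\ge\gamma\Pr(B)-4\sigma$, which is trivial if $\gamma<\sigma$. Using the complement of $B$ as well, we obtain in every profile
\begin{equation}\label{e:blind}
|\Pr(e=1,\,B)-\gamma\Pr(B)|\le4\sigma .
\end{equation}
By identity~(\ref{e:mid}), two strategies of agent 4 whose values of $\gamma$ differ by at least $0.4$ give values of $\Pr(B)$ within $80\sigma$. By (S1), as in Lemma~\ref{l:ratio}, any two strategies give values within $240\sigma$. So changing the strategy of agent 4 changes $\E h$ by at most $480K\sigma$ for every $h:\Lambda\to[-K,K]$.

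Let $(C,f,g)\in\Gamma_\T$. By (S3) and~(\ref{e:blind}), every profile of $C$ extends to one with
$$
-\gamma\,\E f+(1-\gamma)\,\E g>-\sigma-16K\sigma\ge-17K\sigma .
$$
In that profile, $\E f<17K\sigma$ or $\E g>-17K\sigma$. Hence fixing any one action of agent 4 gives a $\Lambda$-game that satisfies $\Gamma_\T$ with error $497K\sigma\le\eta$. Now apply Theorem~\ref{t:tiling}.
\end{proof}

\begin{theorem}\label{t:survival}
Let $|A|\ge4$. Validity of formulae of modal depth one in the survival fragment is undecidable over every class of games that contains all finite games. Over finite games, it is not recursively enumerable.
\end{theorem}
\begin{proof}
For a propositional formula $\chi$, write $Q(\chi)$ for the probability of moving to a non-failure state that satisfies $\chi$. Let $\Keep(C,p,\chi,q)$ abbreviate $[C]_p^{1-q}\neg\chi$. It says that $C$ can keep the probability of survival at least $p$ and $Q(\chi)$ at most $q$.

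Form $\Omega$, the balanced sets, and the sets $\chi_h$ from $\Lambda^*$ and $K^*$, as in Section~\ref{s:constraints}. Choose satisfiable, mutually exclusive, and jointly exhaustive propositional formulae without $\fail$: one for each element of $\Omega$, and one more, $\xi$. Let $\zeta\subseteq\Omega$ be the set on which $e=0$, and let $\kappa=\sigma/(8K^*)$. The formula $\Xi_\T$ is the conjunction of:
\begin{enumerate}
\item $\Keep(\varnothing,0,\beta,1/4)$ for each balanced $\beta$;
\item $\neg\Keep(A,0,\neg\xi,1/2-\kappa)$ and $\neg\Keep(A,0,\xi\vee\zeta,1/2-\kappa)$;
\item $\neg\Keep(C,p,\chi_g,1/4)$ for each $(C,f,g)\in\Gamma^*_\T$, where $p=(1+r)/2$ if the guard is $\Pr(e=1)\ge r$, and $p=0$ if there is no guard.
\end{enumerate}

Suppose that a finite $\Lambda^*$-game satisfies $\Gamma^*_\T$ exactly. Take as states the elements of $\Omega$, a state for $\xi$, and a failure state. From every state, draw a label in $\Lambda^*$, a uniform face $\ell$, and a fair coin. On heads, move to the resulting element of $\Omega$. On tails, move to the state for $\xi$ if $e=1$ and to the failure state if $e=0$. The probability of survival is $(1+\Pr(e=1))/2$. Also, $Q(\beta)=1/4$, $Q(\neg\xi)=Q(\xi\vee\zeta)=1/2$, and $Q(\chi_g)=1/4+\E g/(4K^*)$. So $\Xi_\T$ is true.

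Conversely, let $\Xi_\T$ be true at a state of any game. By items 1 and 2, every profile has $1/2-\kappa<Q(\neg\xi)\le1/2$. Define a distribution $\nu$ on $\Omega$ by doubling $Q$ and putting the missing mass on one fixed element. It depends affinely on each strategy, so its marginals form a $\Lambda^*$-game.

The complement of a balanced set $\beta$ is balanced, so $\nu(\beta)\ge2Q(\neg\xi)-1/2>1/2-2\kappa$. By Lemma~\ref{l:die}, $Q(\chi_g)>1/4$ implies $\E g>-8K^*\kappa=-\sigma$. By item 2, the probability of survival is
$$
Q(\neg\xi)+Q(\xi)>1-2\kappa-Q(\zeta)\ge\frac{1+\nu(e=1)}2-2\kappa .
$$
So survival below $(1+r)/2$ implies $\nu(e=1)<r+\sigma$. By item 3, the $\Lambda^*$-game satisfies $\Gamma^*_\T$ with error $\sigma$.

By Lemma~\ref{l:four}, $\Xi_\T$ is satisfiable in a finite game if $\T$ has a periodic tiling, and in no game if $\T$ has no tiling. Undecidability follows from Theorem~\ref{t:gk}. Satisfiability in finite games is recursively enumerable by Tarski's theorem, so validity over finite games is not.
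\end{proof}

\section{Decidability}\label{s:decidable}

Over finite games, Theorem~\ref{t:incomplete} needs both the third agent and independent randomization. Under \emph{shared randomization}, Definition~\ref{d:sat} is changed so that $C$ picks a distribution on $D^C$, and the other agents independently pick one on $D^{A\setminus C}$. The proof below combines the minimax theorem with the voting construction familiar from canonical games for coalition logics~\cite{p02,nr19}.

\begin{theorem}\label{t:decidable}
Satisfiability of formulae of $\Phi$ in finite games is decidable if $|A|\le2$. Under shared randomization, it is decidable for every $A$.
\end{theorem}
\begin{proof}
Let $\phi$ be satisfiable in a finite game. Let $\Sigma$ consist of $\fail$ and the subformulae of $\phi$, and let $n=|\Sigma|$. We show that $\phi$ is satisfiable in a game with at most $2^n$ states and $2n+1$ actions. Decidability then follows from Tarski's theorem.

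Choose one representative from each class of states that agree on $\Sigma$, and redirect all transitions to the representatives. By induction, this preserves the truth of the formulae in $\Sigma$. It remains to reduce the actions at each state $s$.

\emph{Shared randomization.} A \emph{token} is a pair $(B,y)$, where $B$ is a coalition and $y$ is a distribution on $D^B$. Consider each formula $[C]_{p,q}(\psi,\psi')$ in $\Sigma$. If it is true at $s$, create a token $(C,x)$ for a witnessing strategy $x$.

If it is false, consider the following finite zero-sum game. The maximizer picks an element of $D^C$. The minimizer picks an element of $D^{A\setminus C}$ and one of the two goals. The payoff is $\Pr(\psi)-p$ for the first goal and $\Pr(\psi')-q$ for the second. The value of this game is negative. By the minimax theorem, the minimizer has a mixed strategy with negative payoff against everything. Conditioning it on each goal gives distributions $y$ and $y'$ on $D^{A\setminus C}$; a goal of probability zero gets an arbitrary one. For every strategy $x$ of $C$,
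\begin{equation}\label{e:dual}
\Pr\nolimits_{x,y}(\psi)<p\quad\mbox{or}\quad\Pr\nolimits_{x,y'}(\psi')<q .
\end{equation}
Create the tokens $(A\setminus C,y)$ and $(A\setminus C,y')$.

There are at most $2n$ tokens. In the new game, each agent names a token or abstains. A token is \emph{active} if all members of its coalition name it. Active tokens have disjoint coalitions. To determine the transition, play the active tokens independently in the old game, and let all remaining agents play a fixed default action.

Suppose that all members of $B$ name a token $(B,y)$. Then no other active token involves a member of $B$. So the new strategy of $A\setminus B$ induces an old strategy of $A\setminus B$. The induced strategy is played independently of $y$, and it does not depend on which of its tokens $B$ names. Hence the token of a true formula still witnesses it, and the two tokens of a false formula still refute it by~(\ref{e:dual}). By induction, the truth of all formulae in $\Sigma$ is preserved.

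\emph{Independent randomization with $|A|\le2$.} If $C$ and $A\setminus C$ are singletons, create the same tokens as above. If $C=A$ and the formula is true, or if $C=\varnothing$ and it is false, take a witnessing or refuting profile and create a singleton token for each of its components. Create no tokens in the remaining cases. All tokens now belong to single agents, so every profile of the new game induces a profile of the old game, agent by agent. The same argument shows that truth is preserved.
\end{proof}

\section{Conclusion}\label{s:conclusion}

Coalition logic with two probability thresholds and independent mixed strategies is decidable over finite games exactly when there are at most two agents. From three agents on, it has no complete recursive axiomatization, and satisfiability cannot be decided even up to a fixed error. One move of the game is enough for this, because averaging two strategies lets the language compare profiles that it cannot name. With four agents, undecidability already arises from the trade-off between survival and success.

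We have not settled the survival fragment with exactly three agents, or the logic with two agents over infinite games. We also do not know how far above $\Pi^0_1$ validity over all games lies.

\end{document}
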